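# The Price of a Kronecker Hessian: A Sharp 0.187-Bit Bound for ReLU Layers and a General Entropy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a quantizer lose by replacing the Hessian of a layer with a Kronecker product? Birnick and Saab showed that their WaterKron algorithm loses $\frac12\log_2\Phi$ bits per weight, where $\Phi$ is a mismatch factor, and that the FlipFlop Hessian minimizes $\Phi$. They did not bound the minimum. We consider bias-free ReLU layers of subquadratic width with elliptical inputs and a constant, damped output curvature. We prove that $\Phi\le \pi/\sqrt{\pi^2-4}+o(1)$ for *every* weight matrix and that this constant is sharp. The Kronecker approximation thus costs about $0.187$ bit in the worst case, and WaterKron is within about $0.442$ bit of the high-rate limit for the *full* Hessian. For arbitrary networks and data, we bound the loss by a mutual information plus a measure of non-Gaussianity. For ReLU networks of depth $d$ and width proportional to the input dimension, the worst-case loss has order $d$ bits.

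## 1 Introduction

*Post-training quantization* rounds the weights of a trained network to a coarse alphabet. The damage done to a layer $W\in\mathbb R^{m\times n}$ is modeled by a quadratic form with Hessian
$$H=\mathbb E[xx^T\otimes gg^T],$$
where $x$ is the input of the layer and $g$ is the gradient at its output. This matrix has $(mn)^2$ entries, so algorithms work with a surrogate. We build on two developments.

1. **Two-sided rounding.** GPTQ (Frantar et al., 2023) uses the surrogate $\mathbb E[xx^T]\otimes I$. Its two-sided extension accepts any Kronecker product $A\otimes B$ (Tseng et al., 2026) and can be run in cubic time (Birnick and Saab, 2026a; Chen et al., 2026).

2. **Rate-distortion analysis.** With waterfilling scales, GPTQ is within $0.255$ bit of the high-rate limit for its own surrogate (Ordentlich and Polyanskiy, 2026). Birnick and Saab (2026b) analyze the two-sided version, WaterKron, against the true $H$. The gap becomes $0.255+\frac12\log_2\Phi(H,A\otimes B)$ bits, and their FlipFlop Hessian attains the smallest mismatch factor $\Phi^*(H)$.

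Whether WaterKron is nearly optimal therefore depends on the size of $\Phi^*$. This quantity is unbounded over general Hessians. The usual argument for a Kronecker form treats $x$ and $g$ as independent, but the gates of a nonlinear layer are functions of $x$. Calculations at random initialization do not settle the matter either, since quantization is applied to trained weights.

We bound $\Phi^*$ without a probabilistic model for the weights. Our contributions are the following.

1. **An entropy bound.** For any network and any data, $\frac12\log\Phi^*$ is at most the mutual information between input and gradient directions plus the non-uniformity of the input direction, both per input coordinate (Theorem 3.1).

2. **A universal constant for ReLU layers.** Our main result is that
$$\Phi^*\le\frac{\pi}{\sqrt{\pi^2-4}}+o(1)\approx1.297$$
for ReLU layers with $m=o(n^2)$ (Theorem 4.1). The bound is explicit and uniform over the weights, the input covariance and the damped output curvature. It allows duplicated neurons, low-rank weights and dominant shared directions.

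3. **Matching lower bounds.** Orthogonal weights show that the constant cannot be improved. No such constant exists for GELU or SiLU, and in deep ReLU networks the worst-case loss grows linearly with depth (Section 5).

Earlier work describes the Kronecker error without bounding $\Phi$. Martens and Grosse (2015) express the error through higher cumulants. Hoff et al. (2023) and Xu et al. (2026) characterize the best factors in log-determinant divergence, and Liu et al. (2026) show that the error is generically positive. Pennington and Worah (2018) and Benigni and Paquette (2025) compute limiting Fisher and tangent-kernel spectra of two-layer networks with random weights. To our knowledge, no sharp bound valid at all weights was known. In spirit, our main result parallels the $0.11$-bit bound of Harbuzova et al. (2026), which prices a different restriction: a decoder that does not know the Hessian.

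Section 2 fixes the setting. Section 3 proves the entropy bound, Section 4 the main theorem, and Section 5 the lower bounds.

## 2 Setting and Background

*Notation.* We view a symmetric $mn\times mn$ matrix $H$ as a quadratic form on matrices $Z\in\mathbb R^{m\times n}$ with rows $z_i$:
$$H[Z]=\operatorname{vec}(Z)^TH\operatorname{vec}(Z)=\sum_{i,j=1}^m z_i^TH_{ij}z_j .$$
We call the $n\times n$ matrices $H_{ij}$ its *blocks*. The blocks of $A\otimes B$ are $B_{ij}A$. For $H=\mathbb E[xx^T\otimes gg^T]$ they are $\mathbb E[g_ig_j\,xx^T]$, and $H[Z]=\mathbb E(g^TZx)^2$.

The symbol $\circ$ denotes the entrywise product. A *correlation matrix* is a positive semidefinite (PSD) matrix with unit diagonal. We often use the Schur product theorem: entrywise products of PSD matrices are PSD, and hence so are entrywise power series in them with nonnegative coefficients. Throughout, $n\ge2$.

### 2.1 The Mismatch Factor

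For positive definite $H,A,B$, define
$$\Phi(H,A\otimes B)=\frac{\operatorname{tr}(H(A\otimes B)^{-1})}{mn}\cdot\frac{(\det A)^{1/n}(\det B)^{1/m}}{(\det H)^{1/mn}},\qquad \Phi^*(H)=\inf_{A,B}\Phi(H,A\otimes B).$$
Rescaling $H$, $A$ or $B$ does not change $\Phi$. Neither do invertible linear changes of $x$ and $g$, provided that $A$ and $B$ are transformed with them.

**Theorem 2.1** (Birnick and Saab, 2026b, Theorems 2.1 and 4.1). *Fix $H\succ0$ and let the matrix $W$ to be quantized have iid $\mathcal N(0,\sigma^2)$ entries. Let $V$ be its reconstruction from $R$ bits per entry, and put $D=\mathbb E\,H[V-W]/mn$. Every scheme satisfies*
$$D\ge\sigma^2(\det H)^{1/mn}2^{-2R}.$$
*WaterKron with factors $A,B$ and ideal entropy coding attains this value times $\frac{2\pi e}{12}\Phi(H,A\otimes B)(1+o(1))$, in the limit of high rate followed by large dimension.*

The same paper shows that, for fixed $A$, the best output factor is
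$$B_A=\tfrac1n\,\mathbb E[(x^TA^{-1}x)\,gg^T],$$
and symmetrically for fixed $B$. Alternating the two updates never increases $\Phi$, and the limit, the FlipFlop Hessian, attains $\Phi^*$.

### 2.2 ReLU Layers

We call $x$ *elliptical* if $x=A^{1/2}x_0$, where $A\succ0$ and $x_0\ne0$ is rotation invariant with identity covariance. This includes all nondegenerate centered Gaussians, as well as heavy-tailed laws.

**Definition 2.2.** A *ReLU layer with damping $\delta\in(0,1]$* consists of an elliptical input $x$, a matrix $W$ with nonzero rows $w_i$, and the gradient
$$g_i=a_i\,\mathbf 1\{\langle w_i,x\rangle>0\}.$$
The backpropagated signal $a$ satisfies $\mathbb E[aa^T\mid x]=C$ for a fixed matrix $C\succeq\delta\operatorname{diag}(C)\succ0$.

The main example is the block $x\mapsto W_2\operatorname{ReLU}(Wx)$, with output error measured by any fixed quadratic form $Q_{\rm out}$. Then $C=W_2^TQ_{\rm out}W_2$, and the damping condition is met by adding a small multiple of the diagonal of $C$.

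By the invariances of $\Phi$, we may assume that $x$ is rotation invariant with identity covariance, that $\|w_i\|=1$, and that $C_{ii}=1$. We also multiply $H$ and $B=\mathbb E[gg^T]$ by $2\pi$. We call such a layer *normalized*, and write
$$\rho_{ij}=\langle w_i,w_j\rangle,\qquad \kappa(t)=\frac\pi2+\arcsin t .$$
The functions $\kappa$ and $\kappa'$ act on matrices entrywise. The following is the standard arc-cosine computation (cf. Cho and Saul, 2009).

**Lemma 2.3.** *A normalized ReLU layer has the following properties.*

*(a) $B=C\circ\kappa(\rho)$ and $\Phi(H,I\otimes B)=(\det B)^{1/m}/(\det H)^{1/mn}$.*

*(b) $H\succeq\pi\delta I$.*

*(c) If $z_i\perp w_i$ and $z_j\perp w_j$, then*
$$z_i^TH_{ij}z_j=B_{ij}\langle z_i,z_j\rangle+C_{ij}\kappa'(\rho_{ij})\langle z_i,w_j\rangle\langle z_j,w_i\rangle,$$
*where the last term is absent when $|\rho_{ij}|=1$.*

*Proof.* Let $|\rho_{ij}|<1$. Both gates are open exactly when the projection of $x$ to the plane of $w_i,w_j$ lies in a wedge of angle $\kappa(\rho_{ij})$. This gives the formula for $B$. Let $b_\pm$ be the unit vectors along $w_i\pm w_j$, so that $b_+$ bisects the wedge. Integrating over the polar angle gives
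$$H_{ij}=B_{ij}I+C_{ij}\sqrt{1-\rho_{ij}^2}\,(b_+b_+^T-b_-b_-^T).\tag{1}$$
If $|\rho_{ij}|=1$, symmetry gives $H_{ij}=B_{ij}I=C_{ij}\kappa(\rho_{ij})I$. In all cases $\operatorname{tr}H_{ij}=nB_{ij}$, so $\operatorname{tr}(H(I\otimes B)^{-1})=mn$. This proves (a). Part (c) follows from (1) and
$$(1-\rho_{ij}^2)(b_+b_+^T-b_-b_-^T)=w_iw_j^T+w_jw_i^T-\rho_{ij}(w_iw_i^T+w_jw_j^T).$$
Finally, $H$ is linear in $C$, is PSD whenever $C$ is, and equals $\pi I$ when $C=I$. Since $C\succeq\delta I$, we get (b). ∎

## 3 An Entropy Bound for the Mismatch Factor

We begin with a bound that assumes nothing about the architecture or the data. Fix $A\succ0$ and let $B=B_A$. Let $\tilde P$ be the law of $(x,g)$ reweighted by the density
$$(x^TA^{-1}x)(g^TB^{-1}g)/mn,$$
which has mean one by the definition of $B_A$. Let $\hat x$ and $\hat g$ be the unit vectors along $A^{-1/2}x$ and $B^{-1/2}g$. Write $\omega$ for the uniform law on the sphere in $\mathbb R^n$.

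**Theorem 3.1.** *If $H$ is finite and positive definite, then*
$$\frac12\log\Phi(H,A\otimes B_A)\le\frac{I_{\tilde P}(\hat x;\hat g)+D_{\rm KL}(\tilde P_{\hat x}\,\|\,\omega)}{n}.$$

The first step of the proof is a matrix-valued form of the Ball–Barthe determinant inequality (Barthe, 1998).

*Proof.* We use natural logarithms, assume that the right side is finite, and change variables so that $A=I$ and $B=I$. Put $\Sigma_{\hat g}=n\,\tilde{\mathbb E}[\hat x\hat x^T\mid\hat g]$. This matrix is almost surely positive definite, because the conditional law of $\hat x$ has a density. We have
$$H[Z]=m\,\tilde{\mathbb E}\big[(Z^T\hat g)^T\Sigma_{\hat g}(Z^T\hat g)\big],\qquad m\,\tilde{\mathbb E}[\hat g\hat g^T]=I,\qquad \Phi=(\det H)^{-1/mn}.$$

If $\|Z\|_F=1$, then $m\,\tilde{\mathbb E}\|Z^T\hat g\|^2=1$. So $H[Z]$ is an average of eigenvalues of the matrices $\Sigma_{\hat g}$, and Jensen's inequality gives
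$$\ln H[Z]\ge m\,\tilde{\mathbb E}\big[(Z^T\hat g)^T(\ln\Sigma_{\hat g})(Z^T\hat g)\big].$$
Sum this over an orthonormal eigenbasis of $H$. Since $\sum_Z(Z^T\hat g)(Z^T\hat g)^T=I_n$, we obtain
$$\ln\det H\ge m\,\tilde{\mathbb E}\ln\det\Sigma_{\hat g}.\tag{2}$$

Now let $\lambda$ be any law on the sphere with $\Sigma=n\,\mathbb E_\lambda[uu^T]\succ0$. The direction of an $\mathcal N(0,\Sigma)$ vector has density $(\det\Sigma)^{-1/2}(u^T\Sigma^{-1}u)^{-n/2}$ with respect to $\omega$. The relative entropy of $\lambda$ with respect to that direction's law is nonnegative, so
$$D_{\rm KL}(\lambda\|\omega)\ge-\tfrac12\ln\det\Sigma-\tfrac n2\,\mathbb E_\lambda\ln(u^T\Sigma^{-1}u)\ge-\tfrac12\ln\det\Sigma .$$
The last step uses Jensen's inequality and $\mathbb E_\lambda[u^T\Sigma^{-1}u]=1$.

Apply this to the conditional law of $\hat x$ given $\hat g$, and average. By the chain rule, the left side averages to $I_{\tilde P}(\hat x;\hat g)+D_{\rm KL}(\tilde P_{\hat x}\|\omega)$. Combining with (2) proves the theorem. ∎

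*Remark.* The constant is optimal. Let $g$ be the $i$th basis vector, with $i$ uniform, and let $x\sim\mathcal N(0,\Sigma_i)$ given $i$. Suppose that $\frac1m\sum_i\Sigma_i=I$ and $\operatorname{tr}\Sigma_i=n$. Then $A=I$ is a FlipFlop fixed point, and the left side equals $-\frac1{2mn}\sum_i\ln\det\Sigma_i$. After reweighting both by $\|x\|^2/n$, the laws $\mathcal N(0,\Sigma_i)$ and $\mathcal N(0,I)$ have relative entropy $-\frac12\ln\det\Sigma_i+\operatorname{tr}(\Sigma_i^2)/n-1$. By data processing, the two sides of the theorem differ by at most $\max_i\|\Sigma_i\|/n$.

In a piecewise linear network, the gradient learns about the input only through the activation pattern. This gives a first bound that holds at arbitrary weights.

**Corollary 3.2.** *Let $W$ be the first weight matrix of a ReLU network with $d$ hidden layers, widths at most $\bar m$ where $\bar m\ge n$, and arbitrary weights and biases. Let $x$ be elliptical with covariance $A$. Use squared error at the output, so that $g=J(x)^T\xi$, where $J$ is the Jacobian of the output with respect to $Wx$ and $\xi$ is an independent standard Gaussian. Assume $H\succ0$, and put $\Lambda=\sup_x\mathbb E[g^TB_A^{-1}g\mid x]/m$. Then*
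$$\frac12\log_2\Phi^*(H)\le d\log_2\frac{e\bar m}{n}+\frac{\log_2\Lambda}{n}.$$

The last term vanishes unless some input has exponentially large leverage.

*Proof.* Let $s(x)$ be the activation pattern of the whole network. Given the patterns of the earlier layers, the pre-activations of a layer are affine in $x$. They therefore realize at most $\sum_{k\le n}\binom{\bar m}{k}\le(e\bar m/n)^n$ patterns. So $s$ takes at most $(e\bar m/n)^{nd}$ values.

The Jacobian is a function of $s$, so $x$ and $g$ are independent given $s$. This remains true under $\tilde P$, whose density is a function of $x$ times a function of $g$. Hence $I_{\tilde P}(\hat x;\hat g)\le nd\log(e\bar m/n)$.

For any set $\Omega$ of directions, ellipticity gives
$$\tilde P(\hat x\in\Omega)\le\Lambda\,\mathbb E\big[\tfrac1n\,x^TA^{-1}x\,\mathbf 1\{\hat x\in\Omega\}\big]=\Lambda\,\omega(\Omega).$$
Thus $D_{\rm KL}(\tilde P_{\hat x}\|\omega)\le\log\Lambda$, and Theorem 3.1 applies. ∎

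## 4 The Mismatch Factor of a ReLU Layer

For one hidden layer of width $4n$, Corollary 3.2 gives about $3.4$ bits. For the layers of Definition 2.2 we now find the exact worst case, which is much smaller and does not grow with $m/n$. Put
$$\Phi_0=\frac{\pi}{\sqrt{\pi^2-4}}=1.2967\ldots,\qquad\tfrac12\log_2\Phi_0=0.1874\ldots$$

**Theorem 4.1.** *Every ReLU layer with damping $\delta$ satisfies*
$$\Phi^*(H)\le\Phi\big(H,\ \mathbb E[xx^T]\otimes\mathbb E[gg^T]\big)\le\Phi_0\cdot(2/\delta)^{2\varepsilon},\qquad\varepsilon=\Big(\frac{m}{\delta^2n^2}\Big)^{1/3}.$$

The correction tends to one if $\delta$ is fixed and $m=o(n^2)$. It also does so for vanishing damping, for instance when $m=O(n)$ and $\delta=n^{-0.49}$. Inserting the bound into Theorem 2.1 gives the following.

**Corollary 4.2.** *Let $H$ be the Hessian of any ReLU layer with damping $\delta$. In the setting of Theorem 2.1, WaterKron with the FlipFlop Hessian is within*
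$$\tfrac12\log_2\frac{2\pi e\,\Phi_0}{12}+\varepsilon\log_2\frac2\delta\ <\ 0.4421+\varepsilon\log_2\frac2\delta$$
*bits per weight of the limit for all quantizers, including those that know $H$ exactly and have unlimited computation.*

We first give some intuition. Suppose that $g$ has a linear component $Jx$. Its contribution to $g^TZx$ is $x^TJ^TZx$, which sees only the symmetric part of $J^TZ$. A Kronecker product charges the symmetric and antisymmetric parts equally. The mismatch is therefore governed by the signal-to-noise ratios of the linear part of the gates.

A single gate has ratio
$$\nu_0=\frac{2/\pi}{1-2/\pi}=\frac1{\pi/2-1}.$$
Correlated neurons might exceed this by cancelling each other's nonlinear parts. Directions shared by many neurons also create components that are linear only after conditioning on those directions. We will show that neither effect raises the average ratio above $\nu_0$.

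For the rest of the section the layer is normalized. Let $U\subset\mathbb R^n$ be a subspace containing none of the $w_i$. It will hold the shared directions. Write $w_i=u_i+v_i$ with $u_i\in U$ and $v_i\perp U$, and put
$$p_{ij}=\langle u_i,u_j\rangle,\qquad q_{ij}=\langle v_i,v_j\rangle .$$
Then $\rho=p+q$, and the Cauchy–Schwarz inequality gives
$$|p_{ij}|\le1-\|v_i\|\|v_j\|<1,\qquad|p_{ij}|+|q_{ij}|\le1.\tag{3}$$
Define
$$\Gamma=C\circ\kappa'(p),\qquad L=\Gamma\circ q,\qquad K=B-L .$$
The function $\kappa'(t)=(1-t^2)^{-1/2}$ has nonnegative Taylor coefficients, so $\Gamma$ and $L$ are PSD. We think of $L$ as the conditionally linear part of $B$ and of $K$ as the remainder. Our model for the Hessian is
$$H_0=I\otimes B+S,\qquad S_{ij}=\Gamma_{ij}\,v_jv_i^T .$$

### 4.1 The Linear Part of the Gates

The first lemma compares trace, rank and Frobenius norm. This device underlies the refinements of the Schur product theorem by Vybíral (2020) and Khare (2021). Shevchenko et al. (2023) used inequalities of this type to find the limits of two-layer autoencoders.

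**Lemma 4.3.** *Let $K\succ0$ and $L\succeq0$ be any $m\times m$ matrices. Suppose that $K\succeq\sum_l c_l\,L\circ M_l\circ M_l$, where $c_l>0$ and the $M_l$ are correlation matrices. Then $\operatorname{tr}(K^{-1}L)\le m/\sum_lc_l$.*

*Proof.* Write $L_{ij}=\langle\ell_i,\ell_j\rangle$ and put $y_i=\sum_j(K^{-1})_{ij}\ell_j$. Then
$$\tau:=\operatorname{tr}(K^{-1}L)=\sum_i\langle y_i,\ell_i\rangle=\sum_{i,j}K_{ij}\langle y_i,y_j\rangle .$$
Let $M_{ij}=\langle\eta_i,\eta_j\rangle$ be a correlation matrix. The square matrix
$$T=\sum_i(y_i\otimes\eta_i)(\ell_i\otimes\eta_i)^T$$
has rank at most $m$ and trace $\tau$. Therefore
$$\sum_{i,j}(L\circ M\circ M)_{ij}\langle y_i,y_j\rangle=\|T\|_F^2\ge\frac{\tau^2}{m}.$$
The hypothesis now gives $\tau\ge(\sum_lc_l)\tau^2/m$. ∎

The unit diagonal is essential here, and $q$ does not have one. The right substitute is the entrywise Möbius transform $(\rho-p)/(1-p\rho)$.

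**Lemma 4.4.** *For every $U$ as above, $K\succ0$ and $\operatorname{tr}(K^{-1}L)\le\nu_0m$.*

*Proof.* All operations on $p$ and $q$ in this proof are entrywise. Put
$$\zeta=\frac{q}{1-p^2},\qquad\alpha=p\zeta,\qquad\mu=\frac{\zeta}{1-\alpha}=\frac{\rho-p}{1-p\rho}.$$
By (3), $|\alpha|+|\zeta|\le1$ and $|\alpha|<1$. Expanding the geometric series shows that $\zeta$, $\alpha$ and $\mu$ are PSD. Since $\rho_{ii}=1$, we have $\mu_{ii}=1$. So every entrywise power of $\mu$ is a correlation matrix.

Write $\kappa(\rho)=\kappa(p)+q\,\kappa'(p)\,F$, where
$$F=\int_0^1\frac{\kappa'(p+sq)}{\kappa'(p)}\,ds=\int_0^1\big((1-s\alpha)^2-s^2\zeta^2\big)^{-1/2}ds .$$
With $b_l=4^{-l}\binom{2l}{l}$, the integrand equals $\sum_{l\ge0}b_l(s\zeta)^{2l}(1-s\alpha)^{-2l-1}$. Hence
$$F=\sum_{l,j\ge0}\frac{b_l}{2l+j+1}\binom{2l+j}{j}\zeta^{2l}\alpha^j .$$
The series converges absolutely, since replacing $p,q$ by $|p|,|q|$ leaves the integral finite.

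Put $c_l=b_l/(2l+1)$, so that $\sum_{l\ge1}c_l=\arcsin(1)-1=1/\nu_0$. For $l\ge1$,
$$c_l\,\mu^{2l}=\sum_{j\ge0}\frac{b_l}{2l+1}\binom{2l+j-1}{j}\zeta^{2l}\alpha^j .$$
The coefficient of $\zeta^{2l}\alpha^j$ in $F$, divided by the coefficient here, is
$$\frac{2l+j}{2l+j+1}\cdot\frac{2l+1}{2l}\ge1 .$$
So $F-1-\sum_{l\ge1}c_l\mu^{2l}$ is a series in $\zeta,\alpha$ with nonnegative coefficients, and it is PSD. The matrix $\kappa(p)$ is PSD as well. It follows that
$$K=C\circ\kappa(p)+L\circ(F-1)\succeq\sum_{l\ge1}c_l\,L\circ\mu^l\circ\mu^l .$$

To see that $K\succ0$, write $K=C\circ K_1$ with $K_1=\kappa(p)+q\kappa'(p)(F-1)\succeq0$. The diagonal entries of $K_1$ are $\pi-\sqrt{(1-p_{ii})/(1+p_{ii})}\ge\pi-1$. Since $C\succeq\delta I$, we get $K\succeq\delta(\pi-1)I$. Lemma 4.3 finishes the proof. ∎

### 4.2 The Determinant of the Model Hessian

**Lemma 4.5.** *For every $U$ as above, $H_0\succ0$ and $(\det B)^{1/m}\le\Phi_0\,(\det H_0)^{1/mn}$.*

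*Proof.* Write $\Gamma_{ij}=\sum_k\gamma_{ki}\gamma_{kj}$ and put $Y_k=\sum_i\gamma_{ki}v_iz_i^T$. Then
$$(I\otimes L)[Z]=\sum_k\|Y_k\|_F^2,\qquad S[Z]=\sum_k\operatorname{tr}(Y_k^2).$$
We will use only the following two properties of $S$:
$$-I\otimes L\preceq S\preceq I\otimes L,\qquad\operatorname{tr}S_{ij}=L_{ij}.\tag{4}$$
The first already gives $H_0\succeq I\otimes K\succ0$.

A substitution $Z\mapsto TZ$ with $T$ invertible preserves both (4) and the claimed inequality. So we may assume that $K=I$ and $L=\operatorname{diag}(\nu_1,\dots,\nu_m)$. By Lemma 4.4, the $\nu_i$ have mean at most $\nu_0$.

Put $X=I\otimes2L$. By (4), $0\preceq I\otimes L+S\preceq X$, so
$$I\otimes L+S=X^{1/2}PX^{1/2}\quad\text{for some }0\preceq P\preceq I .$$
Taking traces of diagonal blocks gives $\operatorname{tr}P_{ii}=(n+1)/2$ whenever $\nu_i>0$.

For a unit vector $\xi$ we have $\|P^{1/2}\xi\|\le1$. The function $\ln(1+t)$ is concave and vanishes at zero, so Jensen's inequality gives
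$$\ln\big(1+\xi^TP^{1/2}XP^{1/2}\xi\big)\ge\xi^TP^{1/2}\ln(I+X)P^{1/2}\xi .$$
Summing over an eigenbasis of $P^{1/2}XP^{1/2}$ yields
$$\ln\det H_0=\ln\det(I+P^{1/2}XP^{1/2})\ge\operatorname{tr}\big(P\ln(I+X)\big)\ge\frac n2\sum_i\ln(1+2\nu_i).$$
Since $\det B=\prod_i(1+\nu_i)$, we conclude that
$$\frac{\ln\det B}{m}-\frac{\ln\det H_0}{mn}\le\frac1{2m}\sum_if(\nu_i),\qquad f(\nu)=\ln\frac{(1+\nu)^2}{1+2\nu}.$$

The function $f$ is increasing. It is convex on $[0,1/\sqrt2]$ and concave on $[1/\sqrt2,\infty)$, and the second interval contains $\nu_0\approx1.75$. Its tangent at $\nu_0$ therefore lies above it on all of $[0,\infty)$, provided that it does so at $\nu=0$. With $t=2/\pi$, this holds because
$$\nu_0f'(\nu_0)=\frac{2t^2}{1+t}=0.495\ldots\ <\ 0.519\ldots=-\ln(1-t^2)=f(\nu_0).$$
Hence $\frac1m\sum_if(\nu_i)\le f(\nu_0)=2\ln\Phi_0$. ∎

### 4.3 Removing the Shared Directions

It remains to choose $U$ so that $H_0$ is close to $H$. We use an energy-decrement argument, as in the weak regularity lemma of Frieze and Kannan (1999).

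**Lemma 4.6.** *For every integer $1\le r\le n$ there is a subspace $U$, containing none of the $w_i$, such that*
$$\frac{\ln\det H_0-\ln\det H}{mn}\le\frac1{\pi\delta}\sqrt{\frac{3m}{nr}}+\frac rn\ln\frac{\pi+1}{\pi\delta}.$$

*Proof.* **Choice of $U$.** Let $Q=\sum_iv_iv_i^T/\|v_i\|$, omitting terms with $v_i=0$. Start from $U=\{0\}$. If $Q$ has a unit eigenvector $\xi$ with eigenvalue above $2m/r$, add $\xi$ to $U$. Each nonzero $\|v_i\|$ becomes
$$\sqrt{\|v_i\|^2-\langle v_i,\xi\rangle^2}\le\|v_i\|-\frac{\langle v_i,\xi\rangle^2}{2\|v_i\|},$$
so $\sum_i\|v_i\|$ falls by more than $m/r$. This sum starts at $m$, so the process stops with $\dim U<r$.

The matrix $Q$ depends continuously on $U$. After a small generic rotation, $U$ therefore contains no $w_i$, and $\|Q\|\le3m/r$. Since $\operatorname{tr}Q\le m$,
$$\sum_{i,j}\frac{q_{ij}^2}{\|v_i\|\|v_j\|}=\|Q\|_F^2\le\frac{3m^2}{r}.\tag{5}$$

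**Comparison on a large subspace.** Let $\Pi_i$ be the projection onto $(U+\mathbb Rw_i)^\perp$. Let $\mathcal T$ be the space of matrices $Z$ with $z_i=\Pi_iz_i$ for all $i$. Its codimension $k$ is at most $mr$. Write $H^{\mathcal T}$ and $H_0^{\mathcal T}$ for the restrictions of the two forms to $\mathcal T$. By Lemma 2.3(c), the difference $\Delta=H^{\mathcal T}-H_0^{\mathcal T}$ has blocks
$$\Delta_{ij}=C_{ij}\big(\kappa'(\rho_{ij})-\kappa'(p_{ij})\big)(\Pi_iv_j)(\Pi_jv_i)^T,$$
with $\Delta_{ij}=0$ when $v_i$ and $v_j$ are parallel.

Fix a nonparallel pair, and put $\beta=\|v_i\|\|v_j\|$ and $h=|q_{ij}|/\beta<1$. Then $\|\Pi_iv_j\|\|\Pi_jv_i\|=\beta(1-h^2)$. By (3), $1-|p_{ij}+sq_{ij}|\ge\beta(1-sh)$ for $s\in[0,1]$. Also $|\kappa''(t)|\le\frac12(1-|t|)^{-3/2}$. Integrating over $s$ gives
$$|\kappa'(\rho_{ij})-\kappa'(p_{ij})|\le\beta^{-1/2}\big((1-h)^{-1/2}-1\big).$$
Using $|C_{ij}|\le1$ and $\sqrt{1-h}\le1-h/2$, we get
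$$\|\Delta_{ij}\|_F\le\sqrt\beta\,(1+h)\big(\sqrt{1-h}-(1-h)\big)\le\sqrt\beta\,h .$$
So $\|\Delta\|_F^2\le3m^2/r$ by (5). Concavity of $\ln\det$ and Lemma 2.3(b) now give
$$\ln\det H_0^{\mathcal T}-\ln\det H^{\mathcal T}\le-\operatorname{tr}\big((H^{\mathcal T})^{-1}\Delta\big)\le\frac{\sqrt{mn}}{\pi\delta}\sqrt{\frac{3m^2}{r}}.\tag{6}$$

**The remaining directions.** Every Schur complement of $H$ is at least $\pi\delta I$, so
$$\det H\ge(\pi\delta)^k\det H^{\mathcal T}.$$
The diagonal blocks of $H_0$ are $\pi I+\kappa'(p_{ii})v_iv_i^T\preceq(\pi+1)I$. Moreover, $\mathcal T^\perp$ is a direct sum of subspaces that are each supported on one row. Fischer's inequality therefore gives
$$\det H_0\le(\pi+1)^k\det H_0^{\mathcal T}.$$
Combining these two bounds with (6) and $k\le mr$ proves the lemma. ∎

*Proof of Theorem 4.1.* Normalize the layer and write $\Phi=\Phi(H,I\otimes B)$. Since $B_{ii}=\pi$, Hadamard's inequality and Lemma 2.3 give $\Phi\le1/\delta$. This settles the case $\varepsilon>1$.

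Otherwise take $r=\lceil\varepsilon n\rceil\le n$. Because $\varepsilon n\ge1$, we have $r/n\le2\varepsilon$. We also have $\delta^{-1}\sqrt{m/(nr)}\le\varepsilon$. Lemmas 2.3(a), 4.5 and 4.6 give
$$\ln\Phi\le\ln\Phi_0+\frac{\sqrt3}{\pi}\varepsilon+2\varepsilon\ln\frac{\pi+1}{\pi\delta}\le\ln\Phi_0+2\varepsilon\ln\frac2\delta .\qquad∎$$

*Remark.* Equation (1) gives $\|H-I\otimes B\|_F^2\le2\|C\|_F^2$. Arguing as in (6), we find $\ln\Phi\le\sqrt2\,\|C\|_F/(\pi\delta\sqrt{mn})$. So for $m=O(n)$ and fixed $\delta$, the loss vanishes unless the normalized curvature $C$ has an eigenvalue of order $m$. The worst case below has an essentially scalar output.

## 5 Matching Lower Bounds

Our lower bounds hold for every choice of Kronecker factors. They all follow from one computation.

**Lemma 5.1.** *Let $m=n$ and let the pairs $(x_i,g_i)$ be iid with a fixed law, where $x_1\sim\mathcal N(0,1)$ and $g_1$ is bounded and nonconstant. Let $t<1$ be their squared correlation. Then*
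$$\liminf_{n\to\infty}\Phi^*(H)\ge(1-t^2)^{-1/2}.$$

*Proof.* Put $\bar g=\mathbb Eg_1$ and $s=\operatorname{Var}g_1$, and decompose
$$g^TZx=\sum_{i\ne j}Z_{ij}(g_i-\bar g)x_j+\sum_j\Big(Z_{jj}(g_j-\bar g)+\bar g\sum_iZ_{ij}\Big)x_j .$$
The two sums are orthogonal in $L^2$, and the second depends on only $2n$ linear functionals of $Z$. Thus $H=H'+H''$, where $H''\succeq0$ has rank at most $2n$ and
$$H'[Z]=s\sum_{i\ne j}\big(Z_{ij}^2+t\,Z_{ij}Z_{ji}\big).$$

The nonzero eigenvalues of $H'$ are $s(1\pm t)$, each with multiplicity $n(n-1)/2$. By Weyl's inequalities, for $n\ge3$,
$$\det H\le(\operatorname{tr}H)^{2n}\,\big(s(1+t)\big)^{n(n-1)/2}\,\big(s(1-t)\big)^{n(n-3)/2}.$$
Since $\operatorname{tr}H=O(n^2)$, this gives $\limsup(\det H)^{1/n^2}\le s\sqrt{1-t^2}$.

Now let $A,B\succ0$ have orthonormal eigenvectors $\phi_j,\psi_i$ and eigenvalues $\alpha_j,\beta_i$. The numbers $\theta_{ij}=H'[\psi_i\phi_j^T]$ are nonnegative. By the formula for $H'$, all their row and column sums equal $s(n-1)$. The weighted AM–GM inequality gives
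$$\operatorname{tr}(H(A\otimes B)^{-1})\ge\sum_{i,j}\frac{\theta_{ij}}{\alpha_j\beta_i}\ge\frac{s\,n(n-1)}{(\det A\,\det B)^{1/n}}.$$
Substituting both estimates into the definition of $\Phi$ proves the lemma. ∎

**Theorem 5.2.** *Let $x\sim\mathcal N(0,I_n)$ and $W=I_n$.*

*(a) The ReLU layer with $C=(1-\delta)\mathbf 1\mathbf 1^T+\delta I$ satisfies*
$$\liminf_{n\to\infty}\Phi^*(H)\ge(1-t_\delta^2)^{-1/2},\qquad t_\delta=\frac{2(1-\delta)}{\pi(1+\delta)}.$$
*The right side tends to $\Phi_0$ as $\delta\to0$, so the constant in Theorem 4.1 is sharp.*

*(b) For every $d\ge3$ there are ReLU networks as in Corollary 3.2, with $\bar m=3n$ and with $\Lambda$ bounded independently of $n$, such that*
$$\liminf_{n\to\infty}\tfrac12\log_2\Phi^*(H)\ge\frac d2-\frac14\log_2d-2 .$$

For comparison, Corollary 3.2 gives at most $3.03\,d+o(1)$ bits in the setting of (b).

*Proof.* (a) Take $a_i=\sqrt{1-\delta}+\sqrt\delta\,\xi_i$ with independent random signs $\xi_i$. Then $\mathbb E[aa^T]=C$, and the pairs $(x_i,g_i)$ are iid with
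$$\operatorname{Var}g_1=\frac{1+\delta}{4},\qquad\operatorname{Cov}(x_1,g_1)^2=\frac{1-\delta}{2\pi}.$$
Lemma 5.1 applies with $t=t_\delta$.

(b) Put $k=d-2$ and $T=2\sqrt k$. Let $\varphi$ be the piecewise linear interpolant of $(y^2-T^2)/2$ on $2^k$ equal subintervals of $[-T,T]$, extended by zero. The function $\sum_i\varphi((Wx)_i)$ is computed by a network of the stated size (Appendix B.2).

Its Hessian is the one obtained from $g_i=\varphi'(x_i)$. Almost everywhere on $[-T,T]$ we have $|\varphi'(y)-y|\le T2^{-k}$. Since $1-t$ is the error of the best linear prediction of $x_1$ from $g_1$,
$$1-t\le\mathbb E(\varphi'(x_1)-x_1)^2\le T^24^{-k}+2Te^{-T^2/2}\le8k\,4^{-k}.$$
Lemma 5.1 gives $\liminf\Phi^*\ge2^k/(4\sqrt k)$, which implies the claimed bound.

Finally, $\varphi'$ is odd and bounded by $T$. Hence $B_I\succeq\frac12\mathbb E[\varphi'(x_1)^2]\,I$ and $\Lambda\le2T^2/\mathbb E[\varphi'(x_1)^2]$. ∎

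*Remark.* Theorem 4.1 depends on the kink of the ReLU. Let $\sigma$ be an activation with bounded Lipschitz derivative and $\sigma''(0)\ne0$, such as GELU or SiLU. Take $W=\eta I$ and sum the outputs, so that $g_i=\sigma'(\eta x_i)$. As $\eta\to0$, the variable $(g_1-\sigma'(0))/\eta$ converges in $L^2$ to $\sigma''(0)x_1$, so $t\to1$. By Lemma 5.1, no constant independent of the weights and the damping exists for these activations.

## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- L. Benigni and E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. Preprint, 2025.
- J. Birnick and R. Saab. FastKron: Efficient quantization with Kronecker-factored Hessians. arXiv:2608.06291, 2026a.
- J. Birnick and R. Saab. WaterKron and FlipFlop Hessian: Information-theoretically grounded quantization with Kronecker-factored Hessians. arXiv:2609.14706, 2026b.
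- J. Chen, T. Hoefler and D. Alistarh. GPTQ-2D: Cubic-time two-sided adaptive rounding. arXiv:2607.27042, 2026.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. *ICLR*, 2023.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
- P. Hoff, A. McCormack and A. Zhang. Core shrinkage covariance estimation for matrix-variate data. *J. R. Stat. Soc. B*, 2023.
- A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*, 2021.
- B. Liu, W. Zhou and C. Zhao. Rethinking Bregman divergences in Kronecker-factored optimizers. arXiv:2606.00542, 2026.
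- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
- J. Pennington and P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. *NeurIPS*, 2018.
- A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.
- A. Tseng, Z. Sun and C. De Sa. Model-preserving adaptive rounding. 2026.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.
- C. Xu, W. Yan and Y.-J. A. Zhang. FISMO: Fisher-structured momentum-orthogonalized optimizer. arXiv:2601.21750, 2026.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Limitations

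Theorem 4.1 allows arbitrary weights, but it assumes centered elliptical inputs, no biases, and an output curvature that does not depend on the input. It is therefore not a statement about the measured Hessians of a language model. Its correction term is explicit but too crude to be useful at current layer sizes. We have not determined whether $\Phi_0$ remains the worst case for widths of order $n^2$ or more, or for much smaller damping.

Theorem 3.1 needs none of these assumptions, but its right side can be large or infinite. All results concern one weight matrix at a time, and their translation into bits inherits the high-rate regime of Theorem 2.1. We report no experiments.

## B Technical Details

### B.1 Dependence of the Hessian on the Weights

Theorem 2.1 holds $H$ fixed and draws the matrix being quantized at random. Corollary 4.2 is meant in that sense.

The factor $\Phi$ also has a direct meaning for the particular $W$ that produced $H$. Run waterfilled GPTQ with a surrogate $G$, step parameter $\gamma$ and subtractive dither. The rounding errors are then independent and uniform for every $W$. The error $\operatorname{vec}(V-W)$ therefore has mean zero and covariance
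$$\frac{\gamma^2}{12}(\det G)^{1/mn}G^{-1},$$
and each grid cell has volume $\gamma^{mn}$. The distortions for $G=A\otimes B$ and $G=H$ thus have ratio exactly $\Phi(H,A\otimes B)$. For any fixed weights, Theorem 4.1 bounds what is gained by running the same algorithm with the full Hessian on an equally dense grid.

### B.2 The Network in Theorem 5.2(b)

We use the squaring construction of Yarotsky (2017). Let
$$\chi(z)=2\operatorname{ReLU}(z)-4\operatorname{ReLU}(z-\tfrac12)$$
be the tent map on $[0,1]$, and let $\chi_j$ be its $j$th iterate. Then $\sum_{j=1}^k4^{-j}\chi_j(z)$ is the piecewise linear interpolant of $z-z^2$ on $2^k$ equal subintervals.

For each coordinate $y$ of $Wx$, the first two hidden layers use one neuron each to compute
$$z=\operatorname{ReLU}\Big(1-\frac{\operatorname{ReLU}(y+T)}{2T}\Big)\in[0,1].$$
Each of the next $k$ layers uses two neurons to apply $\chi$ and one neuron to carry the nonnegative partial sum. On $[-T,T]$ we have $-2T^2(z-z^2)=(y^2-T^2)/2$, and outside this interval $z\in\{0,1\}$. Hence
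$$\varphi(y)=-2T^2\sum_{j=1}^k4^{-j}\chi_j(z).$$
The linear output layer adds these values over all coordinates. The network has $k+2=d$ hidden layers of width at most $3n$.
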